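# A short proof of the Argyros–George semi-local convergence theorem for a Newton-like method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the semi-local convergence theorem of Argyros and George for a Newton-like method in Banach spaces. We keep their Lipschitz, boundedness and smallness hypotheses, with one misprint corrected, and obtain all the conclusions of the theorem with the same majorizing sequence. One convex combination replaces their recurrent polynomials, and one residual estimate controls the iteration. An example shows that the correction is necessary.

*2020 Mathematics Subject Classification.* 65J15, 47J25.

*Key words and phrases.* Newton-like method, majorizing sequence, semi-local convergence, Banach space.

## 1. Introduction

Let $X$ and $Y$ be Banach spaces, let $D\subseteq X$ be open and convex, and let $F:D\to Y$ be Fréchet-differentiable. To solve

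$$F(x)=0, \tag{1.1}$$

Newton's method subtracts from the iterate $x_n$ the correction

$$u_n=F'(x_n)^{-1}F(x_n). \tag{1.2}$$

This note deals with the variant

$$x_{n+1}=x_n-A_n^{-1}u_n,\qquad A_n=I+\alpha_n(u_n),\qquad n=0,1,2,\dots, \tag{1.3}$$

where each $\alpha_n$ maps $X$ into the space $L(X,X)$ of bounded linear operators.

Wang and Wu [9] analysed such a method on the real line. The main result of Argyros and George [2, Theorem 2.3] treats (1.3) in Banach spaces, under Lipschitz and boundedness conditions on $F'$ and smallness conditions on the initial data. Their proof, the only one known to us, studies a majorizing sequence through a family of recurrent polynomials. It then combines separate estimates for $F(x_n)$, $F'(x_n)^{-1}$ and $A_n^{-1}$.

Two observations shorten the argument.

* The inequality needed at step $n$ of the scalar recursion is a convex combination of two of the hypotheses.
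* A single residual estimate bounds both $u_n$ and $x_{n+1}-x_n$ by the same scalar increment. For $n\ge1$, the first bound is what is needed to obtain the second.

The second observation also avoids the identity [2, (2.59)], which holds on the real line but can fail in the plane (Example 3.2).

One hypothesis of [2] is misprinted. Condition (2.43) there reads $\|F'(x_0)\|\le\eta_0$, whereas the proof and the example in [2] use $\|F(x_0)\|\le\eta_0$. We assume the latter, since the theorem is false with the former (Example 3.1). The real-line results [2, Theorems 2.1 and 2.2] are separate statements, which we neither use nor reprove.

The remaining ingredients are classical. Majorization and the contraction argument for uniqueness go back to Kantorovich [6]; see also Ortega [7]. Treating an iteration as Newton's method with a perturbed derivative is the approach of Rheinboldt [8] and Dennis [3]; see also [1, 10]. Their general theorems assume a bound on the perturbation, which here has to be proved. The normalization $F'(x_0)=I$ reflects affine invariance [4]. Ferreira and Svaiter [5] use it, together with residual bounds, in their simplified proof of Kantorovich's theorem. We invoke no convergence theorem from these works.

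Section 2 gives the proof, and Section 3 gives the two examples.

## 2. Semi-local convergence analysis

Fix constants $\beta,K,L_0,M,\eta_0>0$ and $\alpha,t_1\ge0$, and put

$$e(t)=\alpha\beta(Mt+\eta_0),\qquad q(t)=1-\beta L_0t-e(t).$$

With $t_0=0$ and $d_n=t_{n+1}-t_n$, the majorizing sequence [2, (2.9)] is given by

$$d_{n+1}=\frac{\beta Kd_n+e(t_n)}{q(t_{n+1})}\,d_n. \tag{2.1}$$

We begin with its convergence.

**Lemma 2.1.** *Let $0<\delta<1$ and $t^{**}=t_1/(1-\delta)$. Assume that*

$$\beta Kt_1+e(0)\le\delta q(t_1)\qquad\text{and}\qquad e(t^{**})\le\delta q(t^{**}). \tag{2.2}$$

*Then $q(t_{n+1})>0$ and $0\le d_{n+1}\le\delta d_n$ for all $n\ge0$. Consequently $\{t_n\}$ is non-decreasing, has a limit $t^*\in[t_1,t^{**}]$, and satisfies $t^*-t_n\le\delta^nt^{**}$.*

*Proof.* If $t_1=0$, then (2.2) forces $e(0)<1$, so $q(0)>0$ and every $t_n$ is zero. Let $t_1>0$. The function

$$\Phi(t,d)=\beta Kd+e(t)-\delta q(t+d)$$

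is affine and non-decreasing in each variable, and (2.2) says that $\Phi(0,t_1)\le0$ and $\Phi(t^{**},0)\le0$.

Suppose that $0<d_k\le\delta^kt_1$ for all $k\le n$, as is the case for $n=0$. Summation gives $t_n\le(1-\delta^n)t^{**}$, so

$$\Phi(t_n,d_n)\le\Phi\big((1-\delta^n)t^{**},\,\delta^nt_1\big)=(1-\delta^n)\,\Phi(t^{**},0)+\delta^n\,\Phi(0,t_1)\le0. \tag{2.3}$$

Thus $0<\beta Kd_n+e(t_n)\le\delta q(t_{n+1})$. Hence $q(t_{n+1})>0$ and, by (2.1), $0<d_{n+1}\le\delta d_n$. This closes the induction. The last assertions follow by summing a geometric series. □

**Remark 2.1.** The conditions (2.4)–(2.7) of [2], under which $t^*$ is defined there, imply the hypotheses of Lemma 2.1. In [2] one has $\alpha M<K$, and $\delta$ is the positive root of

$$\beta(L_0+\alpha M)t^2+Kt-(K-\alpha M).$$

This polynomial is negative at $0$ and positive at $1$, so $0<\delta<1$. Conditions [2, (2.5), (2.6)] say that $q(t_1)>0$ and that the first inequality in (2.2) holds. Condition [2, (2.7)] is

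$$(1-\alpha\beta\eta_0)\delta^2+[\beta(L_0+\alpha M)t_1-1]\delta+\alpha\beta(\eta_0+Mt_1)\le0.$$

Its left side equals $(1-\delta)[e(t^{**})-\delta q(t^{**})]$, so it is the second inequality in (2.2).

We turn to the theorem of Argyros and George. Write $U(x,\rho)$ and $\bar U(x,\rho)$ for open and closed balls. The bound $\|\alpha_n\|\le\alpha$ means that $\|\alpha_n(u)\|\le\alpha\|u\|$ for all $u$. As in [2, (2.57)], it gives

$$\|A_n-I\|\le\alpha\|u_n\|, \tag{2.4}$$

and we use no other property of the maps $\alpha_n$. Besides calculus, we need only the Banach lemma: if $B\in L(X,X)$ and $\|B-I\|\le1-r$ with $r>0$, then $B$ is invertible and $\|B^{-1}\|\le1/r$.

**Theorem 2.1.** *Assume the hypotheses of Lemma 2.1. Let $F:D\to Y$ be Fréchet-differentiable on the open convex set $D$, let $x_0\in D$, and put $D_1=D\cap U(x_0,1/(\beta L_0))$. Suppose that $\|\alpha_n\|\le\alpha$ for all $n$, that $F'(x_0)$ and $A_0$ are invertible, and that*

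$$\|F'(x_0)^{-1}\|\le\beta,\qquad\|F(x_0)\|\le\eta_0,\qquad\|A_0^{-1}u_0\|\le t_1, \tag{2.5}$$

$$\|F'(x)-F'(x_0)\|\le L_0\|x-x_0\|\qquad(x\in D), \tag{2.6}$$

$$\|F'(x)-F'(y)\|\le2K\|x-y\|,\qquad\|F'(x)\|\le M\qquad(x,y\in D_1), \tag{2.7}$$

$$\bar U(x_0,t^*)\subseteq D_1. \tag{2.8}$$

*Then the iterates (1.3) are well defined, stay in $\bar U(x_0,t^*)$, and converge to a zero $x^*\in\bar U(x_0,t^*)$ of $F$. For all $n\ge0$,*

$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n\qquad\text{and}\qquad\|x_n-x^*\|\le t^*-t_n. \tag{2.9}$$

*Moreover, $F$ has no other zero in $D_1$, and hence no other zero in $\bar U(x_0,t^*)$.*

*Proof.* The map $G=F'(x_0)^{-1}F$ has the same zeros and the same corrections $u_n$ as $F$. It satisfies $G'(x_0)=I$, as well as (2.6) and (2.7) with the constants $\beta L_0$, $\beta K$, $\beta M$. With $E_n=G'(x_n)(A_n-I)$, the method reads

$$\big(G'(x_n)+E_n\big)(x_{n+1}-x_n)=-G(x_n). \tag{2.10}$$

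We prove by induction that $x_{n+1}$ is defined and

$$\|x_{n+1}-x_n\|\le d_n,\qquad\|E_n\|\le e(t_n). \tag{2.11}$$

For $n=0$ this follows from (2.4) and (2.5), because $\|E_0\|=\|A_0-I\|\le\alpha\beta\eta_0$.

Assume (2.11) up to the index $n$. For $k\le n+1$ we have $\|x_k-x_0\|\le t_k$, so $x_k$ lies in the convex set $D_1$. Put $s=x_{n+1}-x_n$. By (2.10), (2.7) and (2.1),

$$
\begin{aligned}
\|G(x_{n+1})\|&=\Big\|\int_0^1[G'(x_n+\theta s)-G'(x_n)]s\,d\theta-E_ns\Big\|\\
&\le\big(\beta Kd_n+e(t_n)\big)d_n=q(t_{n+1})\,d_{n+1}.
\end{aligned}
\tag{2.12}
$$

The Banach lemma with $r=q(t_{n+1})$ therefore gives, for any $B\in L(X,X)$,

$$\|B-I\|\le\beta L_0t_{n+1}+e(t_{n+1})\ \Longrightarrow\ B\text{ is invertible and }\|B^{-1}G(x_{n+1})\|\le d_{n+1}. \tag{2.13}$$

By (2.6), this applies to $B=G'(x_{n+1})$. So $u_{n+1}$ is defined and $\|u_{n+1}\|\le d_{n+1}\le t_1\le t_{n+1}$. From (2.4) and (2.7) we get

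$$\|E_{n+1}\|\le\alpha\beta Mt_{n+1}\le e(t_{n+1}).$$

Hence (2.13) also applies to $B=G'(x_{n+1})+E_{n+1}=G'(x_{n+1})A_{n+1}$. Thus $A_{n+1}$ is invertible and $\|x_{n+2}-x_{n+1}\|\le d_{n+1}$. This proves (2.11).

Since $\sum d_n=t^*$, the iterates converge to some $x^*\in\bar U(x_0,t^*)$, and (2.9) holds. By (2.12), $\|G(x_{n+1})\|\le d_{n+1}\to0$, so $F(x^*)=0$.

Finally, let $y^*\in D_1$ be a zero of $F$. Both $x^*$ and $y^*$ are fixed points of $x\mapsto x-G(x)$. On the segment joining them, the derivative of this map has norm at most $\beta L_0\max\{\|x^*-x_0\|,\|y^*-x_0\|\}<1$. The mean value inequality gives $y^*=x^*$. □

**Remark 2.2.** (a) By Remark 2.1, Theorem 2.1 contains [2, Theorem 2.3] with its misprint corrected. Neither the condition $\alpha<K/M$ nor the particular value of $\delta$ chosen in [2] is needed: any $\delta\in(0,1)$ satisfying (2.2) will do.

(b) The second expression in (2.3) is the value $f_n(\delta)$ of the recurrent polynomial in [2]. Recognizing it as a convex combination removes the recurrence between these polynomials, the auxiliary quadratic and the limit function [2, (2.18)–(2.25)]. In the operator part, we need neither the nested balls [2, (2.52)], nor the growth estimate for $F$ [2, (2.55), (2.56)], nor a bound for $A_n^{-1}$ [2, (2.57), (2.58)].

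## 3. Numerical examples

The first example illustrates the theorem and shows why the misprint must be corrected. The second concerns the identity from [2] that our proof avoids.

**Example 3.1.** Take $X=Y=D=\mathbb R$, $x_0=0$, $\alpha=0.001$, $\alpha_n(u)=\alpha u$ and

$$F(x)=10+x+\frac{x^2}{200}.$$

We may choose $\beta=1$ and $L_0=2K=0.01$. Then $D_1=(-100,100)$, and we may choose $M=2$ and $t_1=10$. Here $\alpha<K/M$, the value of $\delta$ prescribed in [2] is $1/3$, and $t^{**}=15$. Direct computation gives

$$x_1=-\frac{1000}{101},\qquad|x_2-x_1|=\frac{6010}{9197.01}=0.6534\ldots$$

With $\eta_0=|F(x_0)|=10$, the inequalities (2.2) read $0.06\le0.29$ and $0.04\le0.27$. Theorem 2.1 applies and gives the valid bound $t_2-t_1=0.6/0.87=0.6896\ldots$ for $|x_2-x_1|$.

With $\eta_0=|F'(x_0)|=1$, they read $0.051\le0.293$ and $0.031\le0.273$, so every hypothesis printed in [2, Lemma 2.1 and Theorem 2.3] holds. However,

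$$t_2-t_1=0.51/0.879=0.5802\ldots<|x_2-x_1|.$$

The estimate [2, (2.49)] therefore fails under the literal reading of [2, (2.43)].

**Example 3.2.** Take $X=Y=D=\mathbb R^2$ with the Euclidean norm, $x_0=0$ and $\alpha=0.001$. Let

$$F(\xi,\zeta)=(\xi+1,\,2\zeta),\qquad\alpha_n(\xi,\zeta)=\begin{pmatrix}0&0\\ \alpha\xi&0\end{pmatrix}.$$

Then $x_1=(-1,\alpha)$ and $F(x_1)=(0,2\alpha)$. Since $F$ is affine, [2, (2.59)] would instead give

$$F(x_1)=-\alpha_0(F(x_0))(x_1-x_0)=(0,\alpha).$$

The discrepancy arises because $F'(x_0)$ cannot be cancelled against $F'(x_0)^{-1}$ across $\alpha_0$. Theorem 2.1 still applies, with the constants of Example 3.1 and $\eta_0=10$.
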